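# A Short Consistency Proof for the Wavelet-Based LASSO in Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Ogden, and Reiss (2012) bounded the $L^2$ error of the wavelet-based LASSO in scalar-on-function regression. Their theorem assumes bounded fixed predictors, iid errors of finite variance, and rate conditions on the penalty and the design. The coefficient function is Sobolev (periodic if the basis is periodized), with wavelet coefficients in $\ell^r$ for some $r<2$. We give a two-step proof. A trace computation shows that the assumptions force $r<1$. The coefficients are therefore absolutely summable, and the theorem follows by evaluating the LASSO criterion at their true values. Under the same assumptions, the proof bounds the expected squared error and improves the exponent of the penalty term from $1-r/2$ to $1$.

**Key Words:** Basic inequality; Functional data analysis; Penalized least squares; Wavelet regression.

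## 1. INTRODUCTION

Many studies record a curve and a number for each subject and seek to explain the number by the curve. The standard description of such data, with the intercept omitted, is

$$y_i=\int_0^1 x_i(t)\omega(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

Zhao, Ogden, and Reiss (2012), hereafter ZOR, estimated $\omega$ by applying the LASSO (Tibshirani 1996) to the first $N$ wavelet coefficients of the curves. Their main theorem gives a rate of convergence when the wavelet coefficients of $\omega$ lie in $\ell^r$ for some $r<2$. As stated, it allows coefficients that are not absolutely summable. The penalty at the true coefficients could then diverge, which appears to call for a sparse approximation of $\omega$.

Related estimators have been studied under other conditions. Yu et al. (2017) treated wavelet-based quantile regression, and Koltchinskii and Minsker (2014) analyzed a continuous LASSO with subgaussian design. Roche (2023) showed that the restricted eigenvalue condition fails for infinite-dimensional predictors. Closest in method to this article are the $\ell^1$ oracle inequalities of Massart and Meynet (2010) and Rigollet and Tsybakov (2011). These require Gaussian errors and a penalty large enough to dominate the noise, neither of which ZOR assume.

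We make two points. First, the assumptions of ZOR imply $r<1$, so their theorem needs no sparse approximation. It also needs no optimality conditions, support sets, or concentration bounds. What remains is the standard "basic inequality" for the LASSO (Bühlmann and van de Geer 2011, chap. 6) and the variance formula for least squares. Second, the resulting bound is stronger than the original.

The implication $r<1$ is, to our knowledge, new; the other ingredients are classical. The original proof is in an online supplement that we have not seen, so we offer no line-by-line comparison with it. We know of no other published proof.

Section 2 defines the estimator, Section 3 states the results, and Section 4 comments on them. The entire proof of the main theorem is Appendix A.1, which uses one textbook fact about wavelets. The other appendices prove an extension, reprove that fact, and justify a boundary convention.

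## 2. THE WAVELET-DOMAIN LASSO

### 2.1 Wavelet Preliminaries

Fix an orthonormal wavelet basis of $L^2[0,1]$, either periodized or boundary-corrected (Cohen, Daubechies, and Vial 1993). The wavelets have $p$ vanishing moments and satisfy $|\psi(u)|\le C(1+|u|)^{-p-2}$, as the Daubechies, spline, and Meyer families do. List the basis from coarse to fine as $\psi_1,\psi_2,\dots$, and for $N$ a power of two put

$$\beta_\ell=\langle\omega,\psi_\ell\rangle,\qquad \omega_N=\sum_{\ell\le N}\beta_\ell\psi_\ell,\qquad \tau_N=\|\omega-\omega_N\|.$$

Here $\|\cdot\|$ is the $L^2$ norm of a function or the Euclidean norm of a vector.

The fact we need is the linear approximation bound (see Mallat 2009, chap. 9, or Appendix A.3):

$$\omega\in W^q[0,1],\quad 0<q<p\quad\Longrightarrow\quad \tau_N^2=o(N^{-2q}). \tag{2}$$

As usual, with a periodized basis $W^q[0,1]$ means the periodic Sobolev space. ZOR mention this boundary constraint in their Section 5, and Appendix A.4 shows that their theorem is false without it.

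### 2.2 The Model in the Wavelet Domain

As in Section 2.2 of ZOR, the wavelet coefficients of the predictors are defined as integrals. Let $z_i=(\langle x_i,\psi_\ell\rangle)_{\ell\le N}$, let $Z$ be the matrix with rows $z_i^T$, and let $\beta=(\beta_1,\dots,\beta_N)^T$. Then (1) reads

$$Y=Z\beta+b+\varepsilon,\qquad b_i=\langle x_i,\omega-\omega_N\rangle. \tag{3}$$

### 2.3 The LASSO Estimator

The estimator is $\hat\omega=\sum_{\ell\le N}\hat\beta_\ell\psi_\ell$, where

$$\hat\beta=\operatorname*{argmin}_{v\in\mathbb R^N}\ \tfrac12\|Y-Zv\|^2+\lambda\|v\|_1. \tag{4}$$

The minimizer is unique when $Z$ has full column rank.

## 3. CONSISTENCY OF THE ESTIMATOR

Let the predictors be fixed, let $N=N_n\to\infty$ and $\lambda=\lambda_n>0$, and write $\mu_n=\lambda_n/n$. Let $\rho_n$ be the smallest eigenvalue of $\Sigma_n=Z^TZ/n$. The assumptions are those of ZOR.

- **A1.** The $\varepsilon_i$ are iid with mean $0$ and variance $\sigma^2<\infty$.
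- **A2.** $\|x_i\|<M$ for all $i$.
- **A3.** $\omega\in W^q[0,1]$, where $0<q<p$.
- **A4.** $\sum_\ell|\beta_\ell|^r<\infty$ for some $r\in(0,2)$.
- **A5.** $\mu_n\to0$ and $1/\mu_n=O(N_n^{2/r})$.
- **A6.** $N_n/(n\rho_n)\to0$, $\ \mu_n^{1-r/2}/\rho_n\to0$, and $1/(N_n^{2q}\rho_n)\to0$.

These conditions interact. By A2 the trace of $\Sigma_n$ is bounded, so $1/\rho_n$ is at least of order $N_n$. By A5, $N_n$ is at least of order $\mu_n^{-r/2}$. The middle ratio in A6 is thus at least of order $\mu_n^{1-r}$, and it can vanish only if $r<1$.

**Theorem 1.** *Under A1–A6, we have $r<1$ and $K=\sum_\ell|\beta_\ell|<\infty$. For every $n$ with $\rho_n>0$,*

$$E\|\hat\omega_n-\omega\|^2\le\frac5{\rho_n}\left(K\mu_n+\frac{\sigma^2N_n}{n}+M^2\tau_{N_n}^2\right). \tag{5}$$

*In particular, the conclusion of Theorem 1 of ZOR holds:*

$$\|\hat\omega_n-\omega\|^2=O_p\!\left(\frac{(\lambda_n/n)^{1-r/2}}{\rho_n}\right)+O_p\!\left(\frac{N_n}{n\rho_n}\right)+o_p\!\left(\frac1{N_n^{2q}\rho_n}\right). \tag{6}$$

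The range $1\le r<2$ is empty under A1–A6, but it becomes available if the rate conditions are dropped. The next result covers it. It is not used in proving Theorem 1.

**Theorem 2.** *Assume A1, A2, and A4. Put $s=\max(r,1)$ and $S=\sum_\ell|\beta_\ell|^s$. For every $n$ with $\rho_n>0$,*

$$E\|\hat\omega_n-\omega\|^2\le\frac{10}{\rho_n}\left((1+M^2)S\mu_n^{2-s}+\frac{\sigma^2N_n}{n}+M^2\tau_{N_n}^2\right).$$

*Hence (6) holds under A1–A4 whenever $\mu_n\to0$ and $\rho_n>0$ for large $n$.*

## 4. DISCUSSION

The proof of Theorem 1 uses the basis only through orthonormality and (2). It therefore applies to any orthonormal basis for which $\tau_N^2=o(N^{-2q})$. If the truncated model $Y=Z\beta+\varepsilon$ is taken as exact, the same proof applies with $b=0$.

Like ZOR, we identify the computed wavelet coefficients with the integrals $\langle x_i,\psi_\ell\rangle$. Replacing these by transforms of point samples would require a further assumption on the curves. Indeed, changing the sign of every $x_i$ on the countable set of sampling points would leave $Y$, $\Sigma_n$, and A1–A6 intact while turning $\hat\omega_n$ into $-\hat\omega_n$.

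## APPENDIX

We suppress the subscript $n$ where possible.

### A.1 Proof of Theorem 1

*Step 1: The coefficients are summable.* By Bessel's inequality and A2,

$$N\rho\le\operatorname{tr}\Sigma=\frac1n\sum_{i=1}^n\|z_i\|^2\le M^2. \tag{7}$$

A5 and (7) give $\mu^{-r/2}=O(N)=O(1/\rho)$. Hence, by A6,

$$\mu^{1-r}=\mu^{1-r/2}\mu^{-r/2}=O\big(\mu^{1-r/2}/\rho\big)\to0.$$

Since $\mu\to0$, this forces $r<1$. Then A4 gives $K<\infty$.

*Step 2: Comparison with the true coefficients.* Put $d=\hat\beta-\beta$ and $e=b+\varepsilon$, and let $P$ be the orthogonal projection onto the column space of $Z$. The criterion (4) is no larger at $\hat\beta$ than at $\beta$, so

$$\tfrac12\|e-Zd\|^2\le\tfrac12\|e\|^2+\lambda\|\beta\|_1.$$

Expanding the square and using $e^TZd=(Pe)^TZd\le\|Pe\|^2+\frac14\|Zd\|^2$, we obtain

$$n\rho\|d\|^2\le\|Zd\|^2\le4\lambda\|\beta\|_1+4\|Pe\|^2.$$

The Cauchy–Schwarz inequality gives $|b_i|\le M\tau_N$. So by A1,

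$$E\|Pe\|^2=\sigma^2\operatorname{tr}P+\|Pb\|^2\le\sigma^2N+nM^2\tau_N^2.$$

Therefore

$$E\|d\|^2\le\frac4\rho\left(\mu\|\beta\|_1+\frac{\sigma^2N}{n}+M^2\tau_N^2\right). \tag{8}$$

Now $\|\hat\omega-\omega\|^2=\|d\|^2+\tau_N^2$ by Parseval's identity, $\|\beta\|_1\le K$ by Step 1, and $1\le M^2/\rho$ by (7). This proves (5).

By Markov's inequality, $\|\hat\omega-\omega\|^2$ equals $O_p(1)$ times the right side of (5). Since $\mu\le\mu^{1-r/2}$ for large $n$, and $\tau_N^2=o(N^{-2q})$ by (2), we obtain (6). ∎

### A.2 Proof of Theorem 2

We compare with a thresholded vector, a standard device in nonlinear approximation. See Massart and Meynet (2010) for the corresponding trade-off between approximation error and $\ell^1$ norm.

For $\ell\le N$, let $\beta^*_\ell=\beta_\ell$ if $|\beta_\ell|>\mu$ and $\beta^*_\ell=0$ otherwise. Put $\omega^*=\sum_{\ell\le N}\beta^*_\ell\psi_\ell$ and $\tau_*=\|\omega-\omega^*\|$. Since $1\le s<2$, termwise comparison with $\mu^{2-s}|\beta_\ell|^s$ gives

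$$\mu\|\beta^*\|_1\le S\mu^{2-s},\qquad \tau_*^2\le S\mu^{2-s}+\tau_N^2.$$

Equation (3) holds with $(\beta^*,\omega^*)$ in place of $(\beta,\omega_N)$. The derivation of (8), which used only A1 and A2, therefore applies to $d=\hat\beta-\beta^*$ with $\beta^*$ and $\tau_*$ on the right.

Combining this with $\|\hat\omega-\omega\|^2\le2\|d\|^2+2\tau_*^2$ and $1\le M^2/\rho$ gives the stated bound. Since $2-s\ge1-r/2$, (6) follows as before. ∎

### A.3 The Classical Bound (2)

By A3, $\omega$ is the restriction to $[0,1]$ of a series $\sum_m c_me^{i\pi mt}$ with $\sum_m|m|^{2q}|c_m|^2<\infty$. For a periodized basis, only even $m$ occur. Let $f$ be the partial sum over $|m|\le2^j$, and let $Q_j$ be the projection onto the wavelets at level $j$.

Each coefficient of $f$ at this level has the form $\int_{\mathbb R}f(t)2^{j/2}\psi(2^jt-k)\,dt$ with $0\le k<2^j$. Here $\psi$ is the mother wavelet or one of finitely many boundary wavelets. By the vanishing moments and the decay of $\psi$, its $p$-fold antiderivative is $O((1+|u|)^{-2})$. After $p$ integrations by parts, the Cauchy–Schwarz inequality bounds the squared coefficient by

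$$C2^{-2jp}\int_{\mathbb R}|f^{(p)}(t)|^2(1+|2^jt-k|)^{-2}\,dt.$$

Summing over $k$ and using periodicity gives $\|Q_jf\|^2\le C2^{-2jp}\int_0^2|f^{(p)}|^2$. Hence

$$2^{2jq}\|Q_j\omega\|^2\le2^{2jq+1}\big(\|Q_jf\|^2+\|\omega-f\|^2\big)\le C\sum_m|c_m|^2\,2^{2jq}\min(1,2^{-j}|m|)^{2p}.$$

Because $p>q$, the $m$th term is at most $|m|^{2q}|c_m|^2$ and tends to zero as $j\to\infty$. Dominated convergence gives $\|Q_j\omega\|^2=o(2^{-2jq})$. Summing over the levels with $2^j\ge N$ proves (2). ∎

### A.4 Why a Periodized Basis Requires Periodicity

Take periodized Daubechies wavelets with $p=8$, and let $q=2$, $r=1/4$, $\varepsilon_i=0$, and $\omega(t)=t$. At each large level $j$, only the boundedly many wavelets that straddle the endpoint can have nonzero coefficients. These coefficients equal $2^{-j/2}$ times constants independent of $j$. The constants are not all zero, since $\omega$ is not a finite combination of continuous periodic functions. Thus A4 holds, and $\tau_N^2=c/N$ for some $c>0$ and all large $N$.

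Build the predictors in successive blocks indexed by $N=2,4,8,\dots$. Block $N$ cycles repeatedly through the curves $\psi_\ell+(\omega-\omega_N)/\tau_N$, $\ell\le N$, and ends at an index $n(N)\ge\max\{N^3,2n(N/2)\}$, where $n(1)=0$.

For $n(N)\le n<n(2N)$, set $N_n=N$ and $\mu_n=N^{-8}$. Each of the $N$ coordinate vectors then occurs at least $n/(2N)-1$ times among the $z_i$, so $\rho_n\ge1/(4N)$. Hence A2, A5, and A6 hold.

As block $N$ is lengthened, the criterion (4) at $n=n(N)$, divided by $n$, converges to the strongly convex function

$$\frac1{2N}\sum_{\ell\le N}(\beta_\ell+\tau_N-v_\ell)^2+N^{-8}\|v\|_1.$$

Each coordinate of its minimizer is within $N^{-7}$ of $\beta_\ell+\tau_N$. With long enough blocks, therefore, $|\hat\beta_\ell-\beta_\ell-\tau_N|\le2N^{-7}$ for all $\ell\le N$. For large $N$ it follows that

$$\|\hat\omega_{n(N)}-\omega\|^2\ge N(\tau_N-2N^{-7})^2\to c>0,$$

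so (6) fails.

The same design with $\omega(t)=\sin2\pi t$, whose level-$j$ coefficients are $O(2^{-8j})$, satisfies all of A1–A6. The assumptions of Theorem 1 are thus compatible.
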